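# Threshold Maintenance Policies for a Totally Positive Multi-State System and Its Deteriorating Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Oosterom, Maillart, and Kharoufeh showed that a threshold policy optimally maintains a two-state system and a single sensor that worsens with age in the Blackwell order. We extend their theorem to any finite number of states, with replacement decisions made after an inspection has revealed the state. We also allow several conditionally independent sensors with random, observed, stochastically monotone wear. Operating costs are nondecreasing in the state, and with three or more states the transition and observation matrices are totally positive of order two (TP2). We prove that the inspection region is convex and increasing in the likelihood ratio order, and that system and sensor replacement follow threshold rules. The sensors need only worsen in Lehmann's order, which is weaker than Blackwell's. For one aging TP2 sensor that is most accurate when new, Lehmann's order is also necessary if the sensor-age threshold is to exist for all TP2 systems, costs, and discount factors.

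**Keywords:** Maintenance optimization; Sensor deterioration; Partially observable Markov decision process; Threshold policy; Lehmann order

## 1 Introduction

Safety-critical equipment usually passes through several stages of damage before it becomes dangerous. Sensors give a running indication of the stage reached, but only a site visit settles the question. An engineer who finds slight damage may leave the equipment in service and install a fresh sensor to watch it. One who finds severe damage will replace it. The timing of a visit should anticipate these choices, as well as the declining quality of the sensors.

Van Oosterom, Maillart, and Kharoufeh [20] analyzed this problem for a system with two states and one aging sensor. Their main result, Theorem 2 of [20], has three parts. Inspection is optimal above a threshold on the probability of the bad state. The sensor is replaced at an inspection if it is older than a second threshold. Beyond that age, the first threshold is nonincreasing. The extensions they left open include multiple sensors, random sensor deterioration, and multi-state systems in which replacements depend on the state found. This paper treats these three extensions together, assuming that sensor wear is observed.

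### 1.1 Problem Description and Contributions

We consider a system with $n$ ordered states, monitored by $d$ conditionally independent sensors. A costly inspection reveals the state, after which any subset of the system and the sensors may be replaced. We model the problem as a partially observable Markov decision process (POMDP) with discounted costs. Operating costs are nondecreasing in the state, and wear is stochastically monotone. For $n\ge3$, the transition and observation matrices are TP2.

Our main result, Theorem 2, extends all three parts of the theorem in [20] to this model. In particular, if inspection is optimal at some belief, it is optimal at every belief that is worse in the likelihood ratio order. No total positivity is needed for $n=2$, so the theorem of [20] is recovered in full.

The obstacle is that the saving from an inspection is no longer monotone in the belief. An inspection can be useful because it distinguishes between two states in which the system would be kept, and this benefit vanishes when either state is known (Example 1). We show that the saving becomes monotone after division by the probability of a suitable set of bad states.

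We also identify the assumption on sensor deterioration that the result needs. The Blackwell order asks for one noise mechanism that turns a younger sensor into an older one in all states at once. Lehmann's order allows a different mechanism for each pair of adjacent states. It covers, for instance, a sensor that loses sensitivity only at the top of its range (Example 3). Theorem 2 holds under this weaker order. For a single aging TP2 sensor that is most accurate when new, Theorem 3 shows that no weaker condition guarantees the sensor-age threshold across all problem instances.

### 1.2 Related Literature

The closest extension of [20] known to us is that of Genda and Jin [4], who study threshold policies for a multi-state system with one deteriorating sensor. Their actions are to continue, to replace the system, and to replace both system and sensor. Replacement therefore does not depend on the outcome of an inspection. Recent structural results for other maintenance POMDPs include those of Avrachenkov et al. [1] for restart problems with no observations between restarts, and those of Zhang et al. [21] for two components with mixed observability.

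When sensors do not deteriorate and the system can be replaced without inspection, the classical results give at most four action regions (Ross [18], Rosenfield [17], Ohnishi et al. [14]). For a system without sensor readings, Ohnishi et al. [13] show that inspection intervals shorten as the state found becomes worse. Convexity of stopping regions and likelihood ratio monotonicity of value functions are treated by Lovejoy [11, 12]. Our Proposition 1(i) is a weighted form of the argument in [12].

Lehmann [9] introduced his order for one-stage monotone decision problems, and Quah and Strulovici [15] enlarged the class of problems to which it applies. Jewitt [5] showed that, for TP2 experiments, it amounts to Blackwell dominance on pairs of states. Cheng and Kim [3] characterize the information measures that respect it. Other comparisons of experiments in dynamic problems are studied by Renou and Venel [16] and Li and Liu [10].

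The idea of substituting Lehmann-type conditions for Blackwell dominance in POMDPs is due to Krishnamurthy. The preprint [7] states value comparisons and myopic policy bounds, argued from monotonicity and convexity of the reward value function. The POMDP result in the later article [8] is for two states. We rely on neither, and for $n\ge3$ those two properties alone cannot give the comparison we need. Adding a steep linear function makes any piecewise linear concave function monotone without affecting the comparison, so a comparison valid for all such functions would imply the Blackwell order [2]. Our proof uses an additional supermodularity property.

Section 2 describes the model, Section 3 states the results, Section 4 gives three examples, and Section 5 concludes.

## 2 Model Formulation

The system moves on $S=\{1,\dots,n\}$, $n\ge2$, according to a transition matrix $P$. State 1 is the state of a new system. Operating for one period in state $i$ costs $g_i$, where $g_1\le\dots\le g_n$. Costs are discounted by $\beta\in[0,1)$.

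Sensor $j\in\{1,\dots,d\}$ has an observed wear level $t_j\in\mathbb N_0$. Between replacements, the wear levels evolve as Markov chains that are independent of each other and of the system. We assume throughout that wear never decreases and that the next wear level is stochastically nondecreasing in the current one. Let $W(t,t')$ be the transition probability of the vector $t=(t_1,\dots,t_d)$. Wear vectors are ordered componentwise. Age is the special case in which wear increases by one in every period.

After each transition, every sensor reports a value from a finite set. Given the new state and wear levels, these readings are independent of each other and of the past. If the state is $i$ and sensor $j$ has wear $s$, its reading is distributed as row $i$ of an observation matrix $Q_j(s)$.

We write $x\circ y$ for the entrywise product of vectors, $e_i$ for the $i$th unit vector, and $x(U)=\sum_{i\in U}x_i$. For nonzero nonnegative vectors, the *likelihood ratio order* $x\le_r\hat x$ means that $x_k\hat x_i\le x_i\hat x_k$ whenever $i<k$. A stochastic matrix is TP2 if its rows increase in this order.

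**Definition 1 (Lehmann order).** We write $Q\succeq_L\hat Q$ if, for each $i<n$, there is a stochastic matrix $X_i$ such that $\hat Q$ and $QX_i$ agree in rows $i$ and $i+1$.

For TP2 matrices this is the pairwise form of Lehmann's order [5, 9]. The Blackwell order requires $X_1=\dots=X_{n-1}$, so the two orders coincide when $n=2$. We use the following assumptions.

- **(A1)** Either $n=2$, or $P$ and all matrices $Q_j(s)$ are TP2.
- **(A2)** $Q_j(s)\succeq_LQ_j(s+1)$ for all $j$ and $s$.

At the start of a period, an inspection may be performed at cost $c_s>0$. It reveals the state $i$, and a set $B\subseteq\{0,1,\dots,d\}$ of components is then replaced. Component 0 is the system and costs $\kappa_0=c_r\ge0$. Sensor $j$ costs $\kappa_j>0$, and we put $\kappa(B)=\sum_{j\in B}\kappa_j$. After replacement, the state $i^B$ is 1 if $0\in B$ and $i$ otherwise. The wear vector $t^B$ is obtained by setting the wear of each sensor in $B$ to zero. Inspection and replacement are instantaneous.

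The information state is $(\pi,t)$, where the probability vector $\pi$ is the belief about the system [19]. We extend functions of $\pi$ to $\mathbb R^n_+$ by positive homogeneity. If $Q$ has columns $q_k$, the expectation of $f$ after a Bayesian update is then
$$T_Qf(x)=\sum_kf(x\circ q_k).$$
These operators commute and fix linear functions. Let $T_t=T_{Q_1(t_1)}\cdots T_{Q_d(t_d)}$. The optimality equations are
$$H(x,t)=x\cdot g+\beta\sum_{t'}W(t,t')\,[T_{t'}V(\cdot,t')](xP),\tag{1}$$
$$F_i(t)=c_s+\min_B\{\kappa(B)+H(e_{i^B},t^B)\},\tag{2}$$
$$V(x,t)=\min\{H(x,t),\ x\cdot F(t)\}.\tag{3}$$
Here $H$ is the cost of continuing, and $F_i$ is the cost of an inspection that finds state $i$. The equations define a $\beta$-contraction on bounded functions of $(\pi,t)$. We denote their solution by $V^*,H^*,F^*$.

The saving from inspection and the inspection region are
$$D^*(\pi,t)=H^*(\pi,t)-\pi\cdot F^*(t),\qquad \mathcal I(t)=\{\pi:D^*(\pi,t)>0\}.$$
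Fix a list of the sets $B$ in which every set precedes its proper supersets. Let $B^*(i,t)$ be the first set on the list that attains the minimum in (2) for $H=H^*$. The optimal policy that we study inspects on $\mathcal I(t)$ and then replaces $B^*(i,t)$.

**Remark 1.** State-dependent system replacement costs $r_i\ge0$ are also covered, provided that $g-r+\beta Pr$ is nondecreasing. Subtracting $x\cdot r$ from $V$ and $H$, and $r$ from $F$, gives (1)–(3) with this operating cost and $c_r=r_1$.

## 3 Structural Results

We first separate out the case in which maintenance is never worthwhile. We then state two monotonicity lemmas, the main theorem, and its converse. The lemmas and theorems are proved in the Appendix.

### 3.1 Optimality of Never Inspecting

The policy that never inspects has cost $\pi\cdot h$, where $h=\sum_{m\ge0}\beta^mP^mg$.

**Theorem 1.** *Under (A1), we have $V^*(\pi,t)=\pi\cdot h$ for all $(\pi,t)$ if and only if*
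$$h_n-h_1\le c_s+c_r.\tag{4}$$

The remaining case is
$$h_n-h_1>c_s+c_r.\tag{5}$$

### 3.2 Monotonicity of the Value Function and the Saving from Inspection

**Lemma 1.** *Under (A1) and (A2), $V^*(\pi,t)$ and $H^*(\pi,t)$ are nondecreasing in $t$.*

For $n\ge3$, this does not follow from the usual simulation argument, because a younger sensor need not be able to imitate an older one.

Let $U(t)=\{i:F_i^*(t)=F_n^*(t)\}$ be the set of inspection outcomes that are as costly as finding state $n$.

**Lemma 2.** *Suppose that $P$ and all $Q_j(s)$ are TP2 and that (A2) holds. If $\pi(U(t))=0$, then $D^*(\pi,t)<0$. On the remaining beliefs, the ratio*
$$\frac{D^*(\pi,t)}{\pi(U(t))}$$
*is nondecreasing in the likelihood ratio order.*

The two lemmas are proved in a single induction, since each is needed to propagate the other.

### 3.3 Optimal Policy Structure

**Theorem 2.** *Suppose that (A1), (A2), and condition (5) hold. Then the following statements hold for every wear vector $t$.*

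*(a) The region $\mathcal I(t)$ is convex and contains $e_n$. If $\pi\in\mathcal I(t)$ and $\pi\le_r\hat\pi$, then $\hat\pi\in\mathcal I(t)$.*

*(b) There is an $i^*(t)\in\{2,\dots,n\}$ such that the system is replaced at an inspection if and only if the state found is at least $i^*(t)$. The set $B^*(i,t)$ is the same for all $i\ge i^*(t)$. No belief supported on $\{1,\dots,i^*(t)-1\}$ belongs to $\mathcal I(t)$.*

*(c) If $\hat t\ge t$ differs from $t$ only at sensors in $B^*(i,t)$, then $B^*(i,\hat t)=B^*(i,t)$.*

*(d) If $\hat t\ge t$ differs from $t$ only at sensors that belong to $B^*(i,t)$ for every $i$, then $\mathcal I(t)\subseteq\mathcal I(\hat t)$.*

Along any likelihood ratio increasing path from $e_1$ to $e_n$, the policy therefore switches exactly once from continuing to inspecting. Part (c) says that further wear of the sensors due for replacement changes none of the replacement decisions.

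A sensor with zero wear is never replaced. For one sensor, parts (c) and (d) therefore take the following form.

**Corollary 1.** *Let $d=1$ in Theorem 2. For each state $i$ there is a $t^*(i)\in\mathbb N_0\cup\{\infty\}$ such that an inspection that finds $i$ leads to sensor replacement if and only if $t>t^*(i)$. Moreover, $\mathcal I(t)\subseteq\mathcal I(t+1)$ whenever $t>\max_it^*(i)$.*

### 3.4 Necessity of the Lehmann Order

Consider one sensor whose wear is its age, with fixed TP2 matrices $Q(t)$, $t\ge1$. No reading is taken at age zero, so we set $Q(0)=Q(1)$. An *instance* is a choice of a TP2 matrix $P$, costs, and a discount factor as in Section 2.

**Theorem 3.** *The following statements are equivalent.*

*(i) $Q(t)\succeq_LQ(t+1)$ for all $t\ge1$.*

*(ii) In every instance, $V^*(\pi,t)$ is nondecreasing in $t$.*

*If $Q(1)\succeq_LQ(t)$ for all $t\ge1$, they are also equivalent to the following.*

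*(iii) In every instance satisfying (5), there are sensor-age thresholds $t^*(i)$ as in the first assertion of Corollary 1.*

When (iii) fails, the proof gives an instance in which the unique optimal decision replaces a younger sensor and keeps an older one. The failure is thus not caused by tie-breaking.

### 3.5 Special Case with Two System States

Let $n=2$, $d=1$, and $g=(0,c_d)$, and let wear be age. Then
$$h_2-h_1=\frac{c_d}{1-\beta(p_{22}-p_{12})},$$
so (5) is the hypothesis of Theorem 2 in [20], and (A2) is the Blackwell assumption made there.

Our Theorem 2 gives $i^*(t)=2$. The rule imposed in [20], which replaces the system exactly when it is found in state 2, is therefore optimal, and the two models have the same value. The inspection region is $\{\pi:\pi_2>\pi^*(t)\}$ for some $\pi^*(t)\in[0,1)$. In either state, the sensor is replaced exactly when $H^*(e_1,t)>\kappa_1+H^*(e_1,0)$, so $t^*(1)=t^*(2)$. By Corollary 1, $\pi^*(t)$ is nonincreasing beyond this common threshold.

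These statements are Theorem 2 of [20]. Theorem 3 supplies a converse to that theorem for sensors that are most accurate when new.

## 4 Examples

In the first two examples there is one sensor, which does not deteriorate, and we omit $t$.

**Example 1 (the saving from inspection is not monotone).** Let $n=3$, let the rows of $P$ be $e_1,e_3,e_3$, and let the sensor be uninformative. Take $g=(0,0,4)$, $c_s=1$, $c_r=2$, and $\beta=1/2$. The hypotheses of Theorem 2 hold.

Equations (1)–(3) give $H^*(e_1)=0$, $H^*(e_2)=3/2$, $H^*(e_3)=11/2$, and $F^*=(1,5/2,3)$. They also give $V^*((e_1+e_3)/2)=2$, and hence $H^*((e_1+e_2)/2)=1$. Along the chain
$$e_1\le_r\tfrac12(e_1+e_2)\le_re_2\le_re_3,$$
the saving $D^*$ takes the values $-1,\,-3/4,\,-1,\,5/2$. Theorem 2(a) therefore cannot be obtained by showing that the difference between the action costs is monotone.

**Example 2 (stochastic monotonicity of $P$ is not enough).** Let $n=5$, and let the rows of $P$ be
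$$e_1,\quad\tfrac12(e_1+e_4),\quad\tfrac12(e_1+e_5),\quad e_5,\quad e_5.$$
These rows are stochastically increasing, but $P$ is not TP2. The sensor reports whether the state is 5. Take $g=(0,0.6,0.6,2,2)$, $c_s=1$, $c_r=0$, and $\beta=1/2$. All other hypotheses of Theorem 2 hold.

Here $F_i^*=1$ for all $i$, $V^*(e_1)=0$, and $V^*(e_5)=V^*((e_1+e_4)/2)=1$. Hence $H^*(e_2)=1.1$ and $H^*(e_3)=0.85$. Inspection is strictly optimal at $e_2$, whereas continuing is strictly optimal at $e_3$.

**Example 3 (a saturating sensor).** Let $n=3$. At age $t$, let the reading be binomial with $y\ge1$ trials and success probability $0.2$, $0.5$, or $0.5+0.4\cdot2^{-t}$ in states 1, 2, and 3, respectively. These matrices are TP2.

Assumption (A2) holds. For $X_1$, take the identity. For $X_2$, add noise trial by trial as in Example 1 of [20]: replace each trial, independently with probability $1/2$, by a fair coin toss.

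The Blackwell order fails at every age. Suppose that $Q(t+1)=Q(t)X$ with $X=[x_{kl}]$ stochastic. Then $X$ fixes the first two rows, so the distinct ratios $\lambda_k=q_{2k}/q_{1k}$ satisfy $\lambda_l=\sum_k(q_{1k}x_{kl}/q_{1l})\lambda_k$. Expanding the square gives
$$\sum_{k,l}q_{1k}x_{kl}(\lambda_k-\lambda_l)^2=0.$$
Thus $X$ is the identity, which is impossible because the third row changes.

## 5 Conclusions

The threshold structure found in [20] extends to TP2 multi-state systems with several sensors, observed random wear, and replacements chosen after inspection. Lehmann's order on the sensors is sufficient. For one aging TP2 sensor that is most accurate when new, it is also necessary in the sense of Theorem 3.

Our results do not cover hidden sensor wear, readings that remain dependent given the state and wear, or system replacement without inspection. Hidden wear seems the most interesting of these cases, since each reading would then carry information about the sensor as well as the system.

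## Appendix

A vector or matrix is *positive* if all its entries are positive. A vector $\nu$ is a *shift* if its entries sum to zero and all its tail sums $\sum_{i\ge k}\nu_i$ are nonnegative. Equivalently, $\nu\cdot f\ge0$ for every nondecreasing vector $f$.

We use the following standard facts [6, 12].

- Products of TP2 matrices are TP2. The order $\le_r$ is preserved by right multiplication by a TP2 stochastic matrix and by entrywise multiplication by a common nonnegative vector.
- If $x\le_r\hat x$ have the same total mass, then $\hat x-x$ is a shift.
- A TP2 stochastic matrix $M$ maps nondecreasing vectors $f$ to nondecreasing vectors $Mf$, and hence shifts $\nu$ to shifts $\nu M$.

For $0<\varepsilon<1$, let $G_\varepsilon$ be the square stochastic matrix, of whichever size is needed, whose $i$th row is proportional to $(\varepsilon^{(i-k)^2})_k$. It is positive and TP2, and it tends to the identity as $\varepsilon\to0$. Multiplying by $G_\varepsilon$ lets us pass from positive vectors and matrices to nonnegative ones by continuity.

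Let $\mathcal C$ be the class of continuous, concave, positively homogeneous functions on $\mathbb R^n_+$. These functions are superadditive, so
$$T_Qf(x)\ge\sum_ix_if(e_i)\qquad(f\in\mathcal C).\tag{6}$$
The same bound holds for $T_t$, which is the operator of the joint observation matrix.

**Proof of Theorem 1.** As in [20], we substitute the candidate $V(x,t)=x\cdot h$ into the optimality equations. This gives $H(x,t)=x\cdot h$ and $F_i(t)=c_s+\min\{h_i,c_r+h_1\}$. Hence (3) holds if and only if $h_i-h_1\le c_s+c_r$ for all $i$.

It remains to note that $h$ is nondecreasing. If $P$ is TP2, each $P^mg$ is nondecreasing. If $n=2$, then $h_2-h_1=(g_2-g_1)/(1-\beta(p_{22}-p_{12}))\ge0$. ∎

The next two propositions provide the induction hypothesis behind Lemma 2. A *cut* is a vector
$$w=(0,\dots,0,\theta,1,\dots,1),\qquad0<\theta\le1,$$
where either the zeros or the ones may be absent. Call a pair $(N,F)$ *regular* if $N\in\mathcal C$, $N\le0$, the vector $F$ is nondecreasing, and, for every cut $w$, the function
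$$\rho_w(x)=\frac{N(x)+(w\circ x)\cdot F}{w\cdot x}$$
is $\le_r$-nondecreasing on positive vectors. Regularity is preserved by mixtures of uniformly bounded pairs and by limits that are uniform on beliefs.

**Proposition 1.** *Let $(N,F)$ be regular.*

*(i) If $Q$ is TP2, then $(T_QN,F)$ is regular.*

*(ii) If $y\le_r\hat y$ and $\hat y-y\le\nu$ entrywise for some shift $\nu$, then $N(y)-N(\hat y)\le\nu\cdot F$.*

**Proof.** (i) Replacing $Q$ by $QG_\varepsilon$, we may assume that $Q$ is positive. The ratio associated with $(T_QN,F)$ is
$$\sum_k\sigma_k(x)\rho_w(x\circ q_k),\qquad\sigma(x)=\frac{(w\circ x)Q}{w\cdot x}.$$
The term $\rho_w(x\circ q_k)$ is nondecreasing in $k$ and $\le_r$-nondecreasing in $x$. If $x\le_r\hat x$, then $\sigma(\hat x)-\sigma(x)$ is a shift. Therefore
$$\sum_k\sigma_k(x)\rho_w(x\circ q_k)\le\sum_k\sigma_k(\hat x)\rho_w(x\circ q_k)\le\sum_k\sigma_k(\hat x)\rho_w(\hat x\circ q_k).$$

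(ii) Multiplying $y$, $\hat y$, and $\nu$ by $G_\varepsilon$, we may assume that $y$ and $\hat y$ are positive. If $\hat y_n\le y_n$, the cut $e_n$ and the inequality $N\le0$ give
$$N(y)\le(y_n/\hat y_n)N(\hat y)\le N(\hat y).$$
This suffices because $\nu\cdot F\ge0$.

Otherwise, $w\cdot(\hat y-y)$ is positive at $w=e_n$ and nonpositive at $w=(1,\dots,1)$. The cuts between these two form a continuous path, so $w\cdot\hat y=w\cdot y$ for some cut $w$. Put $\mu=w\circ(\hat y-y)$. Regularity gives $N(y)-N(\hat y)\le\mu\cdot F$.

Let $l$ be the first index with $w_l>0$. Tail sums of $\mu$ that start at or before $l$ are zero. Those that start after $l$ equal the corresponding tail sums of $\hat y-y$, which are at most those of $\nu$. Thus $\nu-\mu$ is a shift, and $\mu\cdot F\le\nu\cdot F$. ∎

**Proposition 2.** *Let $P$ be TP2, let $(\tilde N,\tilde F)$ be regular, and let $F$ be a nondecreasing vector. Define*
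$$U=\{i:F_i=F_n\},\qquad\gamma=g+\beta P\tilde F-F,\qquad D(x)=x\cdot\gamma+\beta\tilde N(xP).$$
*Suppose that $\gamma_i\le0$ for all $i\notin U$. Then $D(x)/x(U)$ is $\le_r$-nondecreasing on positive vectors, and $(\min\{D,0\},F)$ is regular.*

**Proof.** Put $N=\min\{D,0\}\in\mathcal C$. The indicator vector $1_U$ is a cut, and every cut satisfies $w\ge1_U$ or $w\le1_U$.

*Case (a): $w\ge1_U$.* Take positive vectors $x\le_r\hat x$, scaled so that $w\cdot x=w\cdot\hat x$. Write $\hat x-x=\nu+\eta$, where $\nu=w\circ(\hat x-x)$. Then $\nu$ is a shift.

Let $l$ be the first index with $w_l>0$. Since $\hat x_i/x_i$ is nondecreasing and $w\cdot x=w\cdot\hat x$, we have $\hat x_i\le x_i$ for all $i\le l$. Hence $\eta\le0$. Also, $\eta$ vanishes on $U$, so $\eta\cdot\gamma\ge0$.

We have $xP\le_r\hat xP$ and $\hat xP-xP\le\nu P$, where $\nu P$ is a shift. Proposition 1(ii) therefore gives
$$
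\begin{aligned}
D(\hat x)-D(x)+\nu\cdot F
&=\eta\cdot\gamma+\nu\cdot g+\beta\big[(\nu P)\cdot\tilde F+\tilde N(\hat xP)-\tilde N(xP)\big]\\
&\ge0.
\end{aligned}\tag{7}
$$
For $w=1_U$ we have $\nu\cdot F=0$, so (7) proves the first assertion. For general $w\ge1_U$, inequality (7) and $\nu\cdot F\ge0$ show that both $D(x)+(w\circ x)\cdot F$ and $(w\circ x)\cdot F$ weakly increase from $x$ to $\hat x$. So does their minimum, which is the numerator of $\rho_w$.

*Case (b): $w\le1_U$.* Now
$$\rho_w(x)=F_n+\frac{N(x)}{x(U)}\cdot\frac{x(U)}{w\cdot x}.$$
The first factor is nonpositive and, by case (a), nondecreasing. The second is positive and nonincreasing, because its reciprocal is the mean of the nondecreasing vector $w$ under $x$ conditioned on $U$. Their product is nondecreasing. ∎

We next develop the property behind Lemma 1. For $1\le l\le m<n$, let $x^{a,b}$ be obtained from $x$ by multiplying $x_1,\dots,x_l$ by $a$ and $x_{m+1},\dots,x_n$ by $b$. Let $\mathcal K$ consist of those $f\in\mathcal C$ for which
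$$f(x^{a,b})+f(x^{a',b'})\ge f(x^{a,b'})+f(x^{a',b})\tag{8}$$
for all $x\in\mathbb R^n_+$, all such $l,m$, and all $0<a<a'$, $0<b<b'$. By continuity, it suffices to check positive $x$.

The class $\mathcal K$ contains the linear functions. It is closed under nonnegative combinations, under pointwise limits that are continuous, and under $f\mapsto f(q\circ\cdot)$ for $q\ge0$. In particular, it is closed under every $T_Q$.

Every $f\in\mathcal K$ is a pointwise limit of members of $\mathcal K$ that are smooth on the positive orthant. Indeed, take $x\mapsto\mathbb Ef(x\circ Z)$, where $Z$ has a smooth density supported in a small neighborhood of $(1,\dots,1)$.

A function $f\in\mathcal C$ that is smooth on the positive orthant belongs to $\mathcal K$ if and only if
$$\nabla^2f(x)[x\circ\varphi,\ x\circ\chi]\le0\quad\text{for all positive }x\text{ and nondecreasing }\varphi,\chi.\tag{9}$$
To see this, note that (8) is equivalent to $\nabla^2f(x)[x\circ1_{\le l},x\circ1_{>m}]\ge0$ for all positive $x$ and all $l\le m$. Homogeneity gives $\nabla^2f(x)x=0$, so this is (9) for $\varphi=1_{>l}$ and $\chi=1_{>m}$. The general case follows from the symmetry of the Hessian, since every nondecreasing vector is a constant vector plus a nonnegative combination of the vectors $1_{>l}$.

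**Proposition 3.** *(i) If $f\in\mathcal K$ and $P$ is TP2, then $x\mapsto f(xP)$ belongs to $\mathcal K$.*

*(ii) If $D\in\mathcal K$ and $D(x)/x(U)$ is $\le_r$-nondecreasing on positive vectors for some nonempty $U\subseteq S$, then $\min\{D,0\}\in\mathcal K$.*

**Proof.** (i) By approximation, assume that $f$ is smooth and $P$ is positive. For positive $x$ and nondecreasing $\varphi$,
$$(x\circ\varphi)P=(xP)\circ\hat\varphi,\qquad\hat\varphi_k=\frac{\sum_ix_ip_{ik}\varphi_i}{\sum_ix_ip_{ik}}.$$
The columns of $P$ increase in $\le_r$, so $\hat\varphi$ is nondecreasing. The chain rule now gives (9) for $x\mapsto f(xP)$.

(ii) Fix positive $x$ and $l\le m$. Write $\Delta(a,b)=D(x^{a,b})$ and $N(a,b)=\min\{\Delta(a,b),0\}$. We check (8) for $N$ in three cases.

If $\Delta(a,b)<0$ and $\Delta(a',b')<0$, it follows from (8) for $D$ and the inequality $N\le\Delta$.

If $\Delta(a',b')\ge0$, then $N(a',b')=0\ge N(a,b')$. Moreover, $x^{a',b}\le_rx^{a,b}$ and $x^{a',b}(U)\ge x^{a,b}(U)$. Hence
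$$N(a',b)\le\frac{x^{a',b}(U)}{x^{a,b}(U)}N(a,b)\le N(a,b).$$
Adding these inequalities gives (8).

Finally, suppose that $\Delta(a,b)\ge0$. Increasing $b$ raises $x^{a,b}$ in $\le_r$, so $\Delta(a,\cdot)$ is nonnegative on $[b,\infty)$. Since it is concave, it is nondecreasing there. By (8) for $D$,
$$\Delta(a',b')-\Delta(a',b)\ge\Delta(a,b')-\Delta(a,b)\ge0.$$
Thus $N(a',b')\ge N(a',b)$, while $N(a,b)=0\ge N(a,b')$. ∎

**Proposition 4.** *Let $Q\succeq_L\hat Q$. Then $T_Qf\le T_{\hat Q}f$ in each of the following cases: (i) $n=2$ and $f\in\mathcal C$; (ii) $Q$ and $\hat Q$ are TP2 and $f\in\mathcal K$.*

**Proof.** Case (i) is Blackwell's inequality. Here $\hat Q=QX$, and superadditivity gives $f(x\circ\hat q_l)\ge\sum_kX_{kl}f(x\circ q_k)$. Sum over $l$.

We prove case (ii) in four steps.

*Step 1: reductions.* Replacing $f$ by $f(x\circ\cdot)$, it suffices to show that $\sum_kf(q_k)\le\sum_kf(\hat q_k)$. We may assume that $f$ is smooth.

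We may also assume that both matrices are positive. Indeed, for fixed $\varepsilon$, each $X_iG_\varepsilon$ is positive and stochastic. The same is true of $G_\delta^{-1}X_iG_\varepsilon$ for all sufficiently small $\delta$. Hence $QG_\delta\succeq_L\hat QG_\varepsilon$, and we can let $\delta\to0$ and then $\varepsilon\to0$.

*Step 2: representation by curves.* For $i<n$, let $R_i$ be the piecewise linear function through $(0,0)$ and the points
$$\Big(\sum_{l\le k}q_{il},\ \sum_{l\le k}q_{i+1,l}\Big).$$
Its slopes $q_{i+1,k}/q_{ik}$ are positive and nondecreasing in $k$. It is therefore an increasing convex bijection of $[0,1]$, and
$$R_i(u)=\min\Big\{\sum_kq_{i+1,k}z_k:\ 0\le z_k\le1,\ \sum_kq_{ik}z_k=u\Big\}.$$
Define $\hat R_i$ from $\hat Q$ in the same way. If $z$ is feasible for $\hat R_i(u)$, then $X_iz$ is feasible for $R_i(u)$ with the same objective value. Thus $R_i\le\hat R_i$.

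For any increasing, convex, piecewise linear bijections $R_1,\dots,R_{n-1}$ of $[0,1]$, let $\Phi_1(s)=s$ and $\Phi_{i+1}(s)=R_i(\Phi_i(s))$. Define
$$J=\int_0^1f(\Phi_1'(s),\dots,\Phi_n'(s))\,ds,$$
where all derivatives are right derivatives. For the curves of $Q$, the vector of derivatives equals $q_k/q_{1k}$ on an interval of length $q_{1k}$, so $J=\sum_kf(q_k)$. It therefore suffices to show that $J$ does not decrease when one curve $R=R_m$ is replaced by $\hat R\ge R$ and the others are held fixed.

Substituting $u=\Phi_m(s)$ and using homogeneity gives
$$J(R)=\int_0^1f\big(\xi(u),\ R'(u)\zeta(R(u))\big)\,du.$$
Here $\xi_i(u)=\frac{d}{du}\Phi_i(\Phi_m^{-1}(u))$ for $i\le m$, and $\zeta_i(v)=\frac{d}{dv}\Phi_i(\Phi_{m+1}^{-1}(v))$ for $i>m$. Neither $\xi$ nor $\zeta$ depends on $R_m$. Both are positive, and $\xi_m=\zeta_{m+1}=1$. By convexity of the other curves, each ratio $\xi_{i+1}/\xi_i$ and $\zeta_{i+1}/\zeta_i$ is nondecreasing in its argument. Consequently,
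$$y(u,v,\sigma)=(\xi(u),\sigma\zeta(v))$$
is $\le_r$-nondecreasing in each of $u,v\in[0,1)$ and $\sigma>0$.

*Step 3: monotonicity of two directional derivatives.* With $y=y(u,v,\sigma)$, put
$$\alpha(u,v,\sigma)=\nabla f(y)\cdot(\xi(u),0),\qquad\omega(u,v,\sigma)=\nabla f(y)\cdot(0,\zeta(v)).$$
We claim that $\alpha$ is nondecreasing in $v$, and that $\omega$ is nonincreasing in $u$ and $\sigma$.

If $y\le_r\hat y$ are positive, then at each point $z$ of the segment joining them we have $\hat y-y=z\circ\varphi$ with $\varphi$ nondecreasing. When only $v$ increases, $(\xi(u),0)=z\circ1_{\le m}$ along the whole segment. By (9), the derivative of $\nabla f(z)\cdot(\xi(u),0)$ along the segment is nonnegative. When only $u$ and $\sigma$ increase, $(0,\zeta(v))$ is a positive multiple of $z\circ1_{>m}$. By (9), the derivative of $\nabla f(z)\cdot(0,\zeta(v))$ is nonpositive. This proves the claim.

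*Step 4: comparison.* Define
$$\hat\alpha(u)=\alpha\big(u,\hat R(u),\hat R'(u)\big),\qquad\hat\omega(v)=\omega\big(\hat R^{-1}(v),v,\hat R'(\hat R^{-1}(v))\big).$$
Euler's identity $f(y)=\nabla f(y)\cdot y$ gives $J(\hat R)=\int_0^1\hat\alpha+\int_0^1\hat\omega$.

Fix $u\in[0,1)$, and put $v=R(u)$ and $\sigma=\hat R'(u)$. Then $v\le\hat R(u)$, so $u\ge\hat R^{-1}(v)$ and $\sigma\ge\hat R'(\hat R^{-1}(v))$. Concavity and homogeneity give $f(z)\le\nabla f(y(u,v,\sigma))\cdot z$ for all $z\ge0$. Together with Step 3, this yields
$$f\big(\xi(u),R'(u)\zeta(v)\big)\le\alpha(u,v,\sigma)+R'(u)\,\omega(u,v,\sigma)\le\hat\alpha(u)+R'(u)\,\hat\omega(R(u)).$$
Integrating over $u$ gives $J(R)\le J(\hat R)$. ∎

**Proof of Lemmas 1 and 2.** We apply value iteration to pairs $(V,F)$, starting from $(0,0)$. Given $V$, define $H$ by (1), then $F^+$ by (2), and then $V^+$ by (3). Write $N(x,t)=V(x,t)-x\cdot F(t)$. By the *TP2 case* we mean that $P$ and all $Q_j(s)$ are TP2. We propagate three properties.

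- **(I1)** $V(\cdot,t)\in\mathcal C$, $V$ is nondecreasing in $t$, and $N\le0$.
- **(I2)** $F_i(t)\le c_s+\kappa(B)+V(e_i,t^B)$ for all $i$, $t$, and $B\subseteq\{1,\dots,d\}$.
- **(I3)** In the TP2 case, $(N(\cdot,t),F(t))$ is regular and $N(\cdot,t)\in\mathcal K$ for all $t$.

All three hold initially. Assume that they hold for $(V,F)$, and put
$$\tilde F(t)=\sum_{t'}W(t,t')F(t'),\qquad\tilde N(\cdot,t)=\sum_{t'}W(t,t')\,T_{t'}N(\cdot,t').$$
With $\gamma(t)=g+\beta P\tilde F(t)-F^+(t)$, we have
$$D(x,t):=H(x,t)-x\cdot F^+(t)=x\cdot\gamma(t)+\beta\tilde N(xP,t)\le x\cdot\gamma(t),\tag{10}$$
and $N^+=\min\{D,0\}$.

*Property (I1).* It is immediate that $V^+(\cdot,t)\in\mathcal C$ and $N^+\le0$. For $t\le\hat t$,
$$T_tV(\cdot,t)\le T_{\hat t}V(\cdot,t)\le T_{\hat t}V(\cdot,\hat t).$$
For the first inequality, raise one wear level by one unit at a time and apply Proposition 4. This is allowed because the operators of the other sensors preserve $\mathcal C$ and $\mathcal K$, and all the operators commute. The second inequality follows from (I1).

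The wear chains are independent and stochastically monotone, so averaging with respect to $W$ preserves monotonicity. Thus $H$ is nondecreasing in $t$. So are $F^+$ and $V^+$, since $t^B$ is nondecreasing in $t$.

*Property (I2).* By definition, $F_i^+(t)\le c_s+\kappa(B)+H(e_i,t^B)$. Taking the union of $B$ with a minimizing set at $(i,t^B)$ also gives $F_i^+(t)\le\kappa(B)+F_i^+(t^B)$. These two bounds imply (I2) for $(V^+,F^+)$.

*A bound on $\gamma$.* We claim that
$$\gamma_i(t)<0\quad\text{if some set }B\not\ni0\text{ attains the minimum in (2) at }(i,t).\tag{11}$$
The idea, used for state 1 in Lemma 3(ii) of [20], is that a visit which leaves the system in place can be postponed.

Let $\tau$ and $\tau'$ be the next wear vectors from $t$ and $t^B$, coupled so that they agree outside $B$. Then $\tau'\ge\tau^B$. Applying (6), (I1), and (I2) in turn gives
$$
\begin{aligned}
H(e_i,t^B)&\ge g_i+\beta\sum_kp_{ik}\,\mathbb EV(e_k,\tau')\\
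&\ge g_i+\beta\sum_kp_{ik}\,\mathbb EV(e_k,\tau^B)\\
&\ge g_i+\beta\big[(P\tilde F(t))_i-c_s-\kappa(B)\big].
\end{aligned}
$$
Since $F_i^+(t)=c_s+\kappa(B)+H(e_i,t^B)$, it follows that $\gamma_i(t)\le-(1-\beta)(c_s+\kappa(B))<0$.

*Property (I3).* In the TP2 case, $(\tilde N(\cdot,t),\tilde F(t))$ is regular by Proposition 1(i). Taking $w=(1,\dots,1)$ shows that $\tilde N(y,t)+y\cdot\tilde F(t)$ is $\le_r$-nondecreasing on positive beliefs, and hence on all beliefs. The rows of $P$ increase in $\le_r$ and $g$ is nondecreasing, so
$$H(e_i,t)\text{ is nondecreasing in }i\text{ for every }t.\tag{12}$$
Therefore $F^+(t)$ is a nondecreasing vector.

The cost in (2) of a set containing 0 does not depend on $i$. If $F_i^+(t)<F_n^+(t)$, no minimizing set at $(i,t)$ contains 0, and (11) gives $\gamma_i(t)<0$. Proposition 2 now shows that $(N^+(\cdot,t),F^+(t))$ is regular. It also shows that $D(x,t)/x(U)$ is $\le_r$-nondecreasing, where $U=\{i:F_i^+(t)=F_n^+(t)\}$.

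Finally, $\tilde N(\cdot,t)\in\mathcal K$. By (10) and Proposition 3(i), $D(\cdot,t)\in\mathcal K$. Proposition 3(ii) then gives $N^+(\cdot,t)\in\mathcal K$, which completes the induction.

*Passage to the limit.* The iterates converge to $(V^*,F^*)$, uniformly over beliefs and wear vectors, so the limit satisfies (I1)–(I3). Apply the induction step once more to this fixed point. It gives Lemma 1, together with (10), (11), and, in the TP2 case, (12) for the optimal quantities. We denote the corresponding vector $\gamma$ by $\gamma^*$.

In the TP2 case, the step also gives monotonicity of $D^*(\pi,t)/\pi(U(t))$ on positive beliefs. This extends to all beliefs with $\pi(U(t))>0$ by means of $G_\varepsilon$. If $\pi(U(t))=0$, then $D^*(\pi,t)\le\pi\cdot\gamma^*(t)<0$. This proves Lemma 2. ∎

**Proof of Theorem 2.** Fix $t$. In state 1, removing 0 from a set does not increase its cost in (2). The tie-breaking rule therefore gives $0\notin B^*(1,t)$. By (10) and (11), $e_1\notin\mathcal I(t)$.

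(a) The region is convex because $D^*(\cdot,t)$ is concave. To show that it contains a unit vector, we adapt the proof of Lemma 3(iii) in [20]. Let
$$\Gamma=\max_i\{h_i-V^*(e_i,t)\}.$$
By (5), $V^*(e_n,t)\le c_s+c_r+h_1<h_n$, so $\Gamma>0$. Let $i$ attain the maximum. Since wear never decreases, (6) and Lemma 1 give
$$H^*(e_i,t)\ge g_i+\beta\sum_kp_{ik}(h_k-\Gamma)=h_i-\beta\Gamma>h_i-\Gamma=V^*(e_i,t).$$
Hence $e_i\in\mathcal I(t)$.

If $n=2$, then $i=2$, and a convex set of beliefs containing $e_2$ is increasing in $\le_r$.

In the TP2 case, suppose that $\pi\in\mathcal I(t)$ and $\pi\le_r\hat\pi$. Lemma 2 gives $\pi(U(t))>0$. Since $F^*(t)$ is nondecreasing, $U(t)$ is a final segment of $S$, so $\hat\pi(U(t))>0$ as well. Lemma 2 then gives $D^*(\hat\pi,t)>0$. In particular, $e_i\le_re_n$ implies $e_n\in\mathcal I(t)$.

(b) We use the following observation here and in (c). If the cost of the selected set in (2) stays fixed and no other cost decreases, then the same set is selected.

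Since $D^*(e_n,t)>0$, (10) and (11) show that every minimizing set at $(n,t)$ contains 0. Let $i^*(t)\in\{2,\dots,n\}$ be the first state with $0\in B^*(i,t)$. In the TP2 case, (12) and the observation give $B^*(i,t)=B^*(i^*(t),t)$ for all $i\ge i^*(t)$. For $n=2$ this is trivial.

By (11), $\gamma_i^*(t)<0$ for $i<i^*(t)$. The last assertion of (b) follows from (10).

(c) Let $B=B^*(i,t)$. Then $\hat t^B=t^B$, so the cost of $B$ is unchanged. By Lemma 1, no other cost decreases. The observation gives $B^*(i,\hat t)=B$.

(d) The argument in (c), applied to every $i$, gives $F^*(\hat t)=F^*(t)$. Lemma 1 then gives $D^*(\pi,\hat t)\ge D^*(\pi,t)$ for all $\pi$. ∎

**Proof of Theorem 3.** Statement (i) implies (ii) by Lemma 1 and (iii) by Corollary 1.

Suppose that (i) fails. We use Blackwell's theorem for two states [2]: one two-row observation matrix is a garbling of another if and only if its minimum probability of misidentifying the state is at least as large for every prior. It provides an age $\tau\ge1$, a state $m<n$, and $\theta\in(0,1)$ such that
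$$\mathcal E(t)=\sum_k\min\{(1-\theta)q_{mk}(t),\ \theta q_{m+1,k}(t)\}$$
satisfies $\eta:=\mathcal E(\tau)-\mathcal E(\tau+1)>0$. Note that $\eta\le1/2$.

Define an instance as follows.

- For $i\le m$, row $i$ of $P$ is $(1-\theta)e_m+\theta e_{m+1}$, and $g_i=0$.
- For $i>m$, row $i$ of $P$ is $e_i$, and $g_i=2$.
- The costs are $c_s=1$ and $c_r=0$, with $\kappa_1>0$ arbitrary for now.
- The discount factor $\beta>0$ is so small that $\varepsilon:=\beta/(1-\beta)<\eta/2$.

The matrix $P$ is TP2. Condition (5) holds because $h_n=2/(1-\beta)$ and $h_1\le2\beta/(1-\beta)$.

Inspecting and replacing the system in every period costs $1/(1-\beta)$. Hence $0\le V^*\le1/(1-\beta)$ on beliefs. By (1) and (2),
$$\pi\cdot g\le H^*(\pi,t)\le\pi\cdot g+\varepsilon,\qquad1\le F_i^*(t)\le1+\varepsilon.$$
It follows that $V^*(e_1,t)=H^*(e_1,t)$ and $0\le V^*(\pi,t)-\min\{\pi\cdot g,1\}\le\varepsilon$. Substituting the latter bound into (1) gives
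$$H^*(e_1,t)=\beta\big(\theta+\mathcal E(t+1)+\varepsilon_t\big),\qquad0\le\varepsilon_t\le\varepsilon,\tag{13}$$
whatever the value of $\kappa_1$. Thus
$$V^*(e_1,\tau-1)-V^*(e_1,\tau)\ge\beta(\eta-\varepsilon)>0,$$
and (ii) fails.

Now assume in addition that $Q(1)\succeq_LQ(t)$ for all $t\ge1$. Then $\mathcal E(1)\le\mathcal E(\tau+1)$, so we may take
$$\kappa_1=\beta\big(\mathcal E(\tau+1)-\mathcal E(1)+\eta/2\big)>0.$$
By (13),
$$H^*(e_1,\tau-1)>\kappa_1+H^*(e_1,0)>H^*(e_1,\tau).$$
At the belief $e_n$, every decision that keeps the system costs at least $2>1+\varepsilon$. Inspection followed by system replacement is therefore strictly optimal. The last display shows that the unique optimal decision replaces the sensor at age $\tau-1$ and keeps it at age $\tau$. Hence (iii) fails. ∎
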